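\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kl}{\kappa_\lambda}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal Personalized Federated Learning\\ with Bidirectional Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized federated learning trains one model per device and couples the models through a penalty of strength $\lambda$. Bergou, Burlachenko, Dutta and Richt\'arik (2022) studied this problem with compressed messages in both directions and proved linear convergence to a neighborhood of the solution. We determine the optimal number of communication rounds in their strongly convex setting. For $n$ devices, uplink variance $\omega$, downlink variance $\omega_M$ and small $\epsilon$, it is
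\[
\Theta\Big(\Big[\omega+\Big(1+\omega_M+\frac{\omega}{\sqrt n}\Big)\sqrt{\kl}\Big]\log\frac1\epsilon\Big),
\qquad \kl=\frac{L(\mu+\lambda)}{\mu(L+\lambda)},
\]
whenever $n\ge2$ and $\kl>2$. Our algorithm sends only compressed vectors. Each device evaluates $O(\sqrt{L/\mu}\log(1/\epsilon))$ gradients, regardless of the compressors. Even without personalization, the bound removes the term $\sqrt{\omega\omega_ML/\mu}$ present in the guarantees of 2Direction and BiCoLoR. We also obtain the optimal complexity for biased compressors in both directions. The lower bounds hold for arbitrary randomized first-order algorithms, with no linear-span restriction.
\end{abstract}

\section{Introduction}

In federated learning (FL), many devices train on their own data and exchange messages with a master \cite{fedavg}. Two difficulties arise together. The links are slow, so messages should be few and short. The data differ across devices, so one shared model may serve some devices poorly. This paper asks how much communication is needed when the first difficulty is addressed by compression and the second by personalization.

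\subsection{Personalized FL}

We use the formulation of Hanzely and Richt\'arik \cite{HR}:
\begin{equation}\label{eq:problem}
\min_{x\in\R^{nd}}\ F(x):=\avg\Big[f_i(x_i)+\frac\lambda2\|x_i-\bar x\|^2\Big],\qquad \bar x:=\avg x_i .
\end{equation}
Device $i$ holds the $L$-smooth, $\mu$-strongly convex loss $f_i$. We allow $0<\lambda\le\infty$, where $\lambda=\infty$ imposes $x_1=\dots=x_n$ and gives classical FL. Put
\[
\kappa:=\frac L\mu,\qquad \kl:=\frac{L(\mu+\lambda)}{\mu(L+\lambda)},\qquad \kappa_\infty:=\kappa .
\]
Then $\kl\ge1$ and $\frac12\min\{L,\mu+\lambda\}\le\mu\kl\le\min\{L,\mu+\lambda\}$.

\paragraph{Communication compression.}
Bergou et al.\ \cite{BBDR} proposed compressed L2GD for \eqref{eq:problem}. It uses independent unbiased compressors at the devices and an unbiased compressor at the master. Their main theorem bounds $\E\|x^k-x^*\|^2$ by a geometrically decaying term plus a residual proportional to the stepsize. To reach accuracy $\epsilon$, that bound requires order $\epsilon^{-1}\log(1/\epsilon)$ iterations. They leave the theory for biased compressors open. Faster bidirectional methods have since been found for $\lambda=\infty$ \cite{2Dir,BiCoLoR}, but their bounds contain a product of the uplink and downlink variances.

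\subsection{Contributions}

(\emph{i}) \textbf{Exact, accelerated convergence.} Under the assumptions of the main theorem of \cite{BBDR}, Algorithm~\ref{alg} converges to $x^*$ at the rate $1-1/(24\sqrt{\kl})$ per iteration. The uplink and downlink contribute additively to its round complexity; see Theorem~\ref{thm:upper} and Table~\ref{tab}.

(\emph{ii}) \textbf{Biased compressors.} The master may use any contractive compressor, such as Top-$k$. A second uplink option allows the devices to do the same. This answers the question of \cite{BBDR} for strongly convex losses, although with a different algorithm.

(\emph{iii}) \textbf{Local computation.} In the same run, each device evaluates as many gradients, up to a constant, as uncompressed accelerated gradient descent needs at high accuracy. Neither the number of local steps nor the number of messages in an iteration carries a logarithmic factor.

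(\emph{iv}) \textbf{Optimal communication.} Theorem~\ref{thm:lower} matches both round complexities up to an absolute constant. It applies to all randomized first-order algorithms, with any finite budget of local work.

\begin{table}[t]
\centering\small
\caption{Rounds to reach accuracy $\epsilon$, omitting the logarithm of the accuracy. U means unbiased and B means contractive (possibly biased). An unbiased downlink has $1/\delta_M=1+\omega_M$. We write $\sigma=1/\delta_M+\omega/n$. The first row shows only the dependence on $\epsilon$. 2Direction also broadcasts uncompressed vectors at random times.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & $\lambda$ & Up / down & Rounds\\
\midrule
Compressed L2GD \cite{BBDR} & finite & U / U & $1/\epsilon$\\
APGD \cite{HHHR} & any & none / none & $\sqrt{\kl}$\\
ADIANA \cite{ADIANA,HHY} & $\infty$ & U / none & $\omega+(1+\omega/\sqrt n)\sqrt\kappa$\\
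NEOLITHIC \cite{NEO} & $\infty$ & B / none & $\sqrt\kappa/\delta$, times a further logarithm\\
2Direction \cite{2Dir} & $\infty$ & U / B & $\omega+1/\delta_M+\sqrt{(1+\omega)\sigma\kappa}$\\
BiCoLoR \cite{BiCoLoR} & $\infty$ & U / U & $(\omega+1/\delta_M)\sigma+\sqrt{(\omega+1/\delta_M)\sigma\kappa}$\\
\midrule
Theorems \ref{thm:upper} and \ref{thm:lower} & any & U / U or B & $\omega+(1/\delta_M+\omega/\sqrt n)\sqrt{\kl}$\\
Theorems \ref{thm:upper} and \ref{thm:lower} & any & B / B & $(1/\delta+1/\delta_M)\sqrt{\kl}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Without compression, Hanzely et al.\ \cite{HHHR} showed that order $\sqrt{\min\{L,\lambda\}/\mu}\,\log(1/\epsilon)$ rounds are optimal for \eqref{eq:problem} among linear-span methods. Sadiev et al.\ \cite{Sadiev} treated the decentralized version. Dinh et al.\ \cite{pFedMe} approached personalization through Moreau envelopes, as we do. Kovalev et al.\ \cite{sliding} obtained optimal gradient sliding by solving subproblems to a small gradient norm, and our local solver follows their idea.

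For $\lambda=\infty$, DIANA \cite{DIANA} removes the residual error by compressing the difference between a gradient and a learned shift. ADIANA \cite{ADIANA} accelerates it with the three-point coupling of Katyusha \cite{Katyusha}. He et al.\ \cite{HHY} sharpened its analysis and proved a matching lower bound for linear-span methods with an exact downlink. We use both the shifts and the coupling. The closest bidirectional results are 2Direction by Tyurin and Richt\'arik \cite{2Dir} and BiCoLoR by Condat et al.\ \cite{BiCoLoR}. In 2Direction the master compresses the difference between one iterate and a prediction of it. We apply such a correction to the entire state of the method.

For contractive compressors, NEOLITHIC \cite{HCYY,NEO} repeatedly compresses a residual until the message is almost exact. We use the same subroutine but stop at a fixed relative error. Lin et al.\ \cite{DQ} compensated quantization errors in accelerated gradient descent by moving the query point. ADEF by Gao et al.\ \cite{ADEF} combines error feedback with compressed gradient differences, as does our biased uplink. That a gradient taken at a nearby point is an inexact oracle was observed by Devolder et al.\ \cite{DGN}. The new step in our analysis is to express downlink error, biased uplink error and inexact local solves as one displacement of the query point. We then absorb this displacement while retaining the $1/\sqrt n$ gain from independent compressors.

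Our lower bound splits a chain between devices, as in \cite{AS,HHHR,HHY}. It uses the random rotations and flat regions of Woodworth and Srebro \cite{WS}, here made conical so that queries may be unbounded. Erasure compressors appear in the online lower bounds of Yang et al.\ \cite{YLZ}. For downlink lower bounds on nonconvex problems, see Tyurin \cite{Tyurin}.

\section{Background and Preliminaries}

\paragraph{Notation.}
A bar denotes the average over the devices, and $x^*$ is the solution of \eqref{eq:problem}. We start from the origin, which is no restriction after a translation. Errors are measured relative to
\[
\Delta:=\|x^*\|^2+\frac1{L^2}\sum_{i=1}^n\|\nabla f_i(0)\|^2 .
\]

\paragraph{Reduction to one shared variable.}
Set $\Lambda:=\lambda+\mu$, $m:=\mu\Lambda/\lambda$, $\ell:=\mu\kl$ and $\tilde f_i:=f_i-\frac\mu2\|\cdot\|^2$. Define
\[
\phi_i(z):=\min_u\Big\{\tilde f_i(u)+\frac\Lambda2\|u-z\|^2\Big\},\qquad
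\Phi(z):=\avg\phi_i(z)+\frac m2\|z\|^2 .
\]
Let $\pi_i(z)$ be the minimizing $u$, and let $z^*$ minimize $\Phi$. The map $\pi_i$ is nonexpansive, and
\begin{equation}\label{eq:prox}
\nabla\phi_i(z)=\Lambda(z-\pi_i(z))=\nabla\tilde f_i(\pi_i(z)).
\end{equation}
For $\lambda=\infty$ we take $m=\mu$, $\phi_i=\tilde f_i$, $\pi_i(z)=z$ and $1/\Lambda=0$. By adding a constant to the losses, we assume $\Phi(z^*)=0$.

\paragraph{Local solver.}
Let $A$ be convex and $M$-smooth, with minimizer $u_*$. From a starting point $u_0$, $N$ steps of Nesterov's fast gradient method give $A(u_N)-A(u_*)\le2M\|u_0-u_*\|^2/(N+1)^2$ \cite{BT}. Also, $N$ steps of OGM-G give $\|\nabla A(u_N)\|^2\le4M(A(u_0)-A(u_*))/(N+1)^2$ \cite{KF}. Let $\mathrm{Solve}_N(A,u_0)$ run the first method and then the second. It uses $2N$ gradients, and its output $u$ satisfies
\begin{equation}\label{eq:solver}
\|\nabla A(u)\|\le\frac{4M}{N^2}\|u_0-u_*\| .
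\end{equation}

\section{Accelerated Personalized FL with Compression}

\subsection{Compressed communication}

A random map $\cC:\R^d\to\R^d$ is \emph{$\omega$-unbiased} if $\E\cC(u)=u$ and $\E\|\cC(u)-u\|^2\le\omega\|u\|^2$ for all $u$. It is \emph{$\delta$-contractive}, with $0<\delta\le1$, if $\E\|\cC(u)-u\|^2\le(1-\delta)\|u\|^2$ for all $u$. Dividing an $\omega$-unbiased compressor by $1+\omega$ makes it $1/(1+\omega)$-contractive.

In one \emph{round}, each device $i$ sends one vector through its compressor $\cC_i$. The master then broadcasts one vector through $\cC_M$, and all devices receive the same output. Every transmission below is counted in this way.

For a $\delta$-contractive $\cC$, set $u_0=0$ and $u_{j+1}=u_j+\cC(u-u_j)$, and define $\cC^\sharp(u):=u_{\lceil6/\delta\rceil}$. Sending $\cC^\sharp(u)$ takes $\lceil6/\delta\rceil$ rounds, and
\begin{equation}\label{eq:sharp}
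\E\|\cC^\sharp(u)-u\|^2\le e^{-6}\|u\|^2\le\|u\|^2/400 .
\end{equation}
On $(\R^d)^3$ we apply $\cC^\sharp$ to each block. This triples the number of rounds and preserves \eqref{eq:sharp}.

\subsection{The Algorithm}

The parameters are
\[
\rho:=\frac1{8\sqrt{\kl}},\quad \eta:=\frac{\rho^2}m,\quad q:=\max\Big\{\rho,\frac1{4\sqrt n}\Big\},\quad
\tau:=\max\{1,\lceil8q\omega\rceil\},\quad N:=\big\lceil10\sqrt{L/\Lambda}\,\big\rceil,
\]
where $\tau$ is needed only for unbiased uplinks. Since $m\ge\mu$, we have
\begin{equation}\label{eq:params}
\eta\ell\le\tfrac1{64},\qquad \eta m\le\tfrac1{64},\qquad \rho\le q\le\tfrac14 .
\end{equation}
A \emph{state} is a triple $s=(\zeta,v,w)\in(\R^d)^3$. Write $\iota(u):=(u,u,0)$ and define the linear maps
\begin{align*}
Y(s)&:=\frac{(1-\rho)\zeta+(1-\rho-q)v+qw}{1-\rho^2},\\
P(s)&:=\big((1-\rho)\zeta+\rho^2Y(s),\ Y(s),\ (1-q)w+qv\big),\\
T(s,g)&:=P(s)-\eta\,\iota\big(g+mY(s)\big).
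\end{align*}
Here $Y$ gives the query point, $T$ is an accelerated step on $\Phi$, and $P$ is that step with the gradient of $\Phi$ set to zero. The master holds a state $s_M$, and the devices hold a common approximation $s_D$ of it. The devices can compute $P(s_D)$ themselves, so the master transmits only a correction.

\begin{algorithm}[h]
\caption{Accelerated personalized FL with bidirectional compression}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $s_M^0=s_D^0=e_i^0=0\in(\R^d)^3$ and $h_i^0=g_i^{-1}=0\in\R^d$.
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Local step, on each device:} set $\tilde y^k=Y(s_D^k)$ and
\STATE \quad $x_i^k=\mathrm{Solve}_N\big(\tilde f_i+\frac\Lambda2\|\cdot-\tilde y^k\|^2,\ \tilde y^k-g_i^{k-1}/\Lambda\big)$ \quad (if $\lambda=\infty$, set $x_i^k=\tilde y^k$),
\STATE \quad $g_i^k=\nabla\tilde f_i(x_i^k)$.
\STATE \textbf{Uplink, option U (unbiased compressors):}
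\STATE \quad device $i$ sends $\tau$ independent copies of $\cC_i(g_i^k-h_i^k)$, whose mean is $c_i^k$;
\STATE \quad it sets $h_i^{k+1}=h_i^k+qc_i^k$ and $e_i^{k+1}=0$;
\STATE \quad the master sets $s_M^{k+1}=T(s_M^k,\bar h^k+\bar c^k)$ and updates $\bar h$.
\STATE \textbf{Uplink, option B (contractive compressors):}
\STATE \quad device $i$ sends $\cC_i^\sharp(g_i^k-h_i^k)$ and adds it to $h_i^k$ to obtain $h_i^{k+1}$;
\STATE \quad it forms $p_i^k=T(e_i^k,g_i^k-h_i^{k+1})$, sends $c_i^k=\cC_i^\sharp(p_i^k)$, and sets $e_i^{k+1}=p_i^k-c_i^k$;
\STATE \quad the master updates $\bar h$ and sets $s_M^{k+1}=T(s_M^k,\bar h^{k+1})+\bar c^k$.
\STATE \textbf{Downlink:} the master broadcasts $c_M^k=\cC_M^\sharp\big(s_M^{k+1}-P(s_D^k)\big)$;
\STATE \quad the master and the devices set $s_D^{k+1}=P(s_D^k)+c_M^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

The lemmas of this section are proved in the appendix.

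\subsection{Assumptions}

\begin{assumption}\label{ass:C}
The compressors use fresh randomness in each round. The compressor $\cC_M$ is $\delta_M$-contractive and independent of the $\cC_i$. One of the following holds:
\begin{itemize}
\item[(U)] the $\cC_i$ are $\omega$-unbiased and mutually independent;
\item[(B)] the $\cC_i$ are $\delta$-contractive, with arbitrary dependence across devices.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

The setting of \cite{BBDR} falls under (U), with $\omega=\max_i\omega_i$ and $1/\delta_M=1+\omega_M$. That paper imposes smoothness and strong convexity on $\frac1n\sum_if_i(x_i)$, which is Assumption~\ref{ass:f} with both constants divided by $n$.

\subsection{Auxiliary results}

The first lemma relates $\Phi$ to the personalized problem.

\begin{lemma}\label{lem:reduce}
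Each $\phi_i$ is convex and $\ell$-smooth, $z^*=(\mu/m)\bar x^*$, and $x_i^*=\pi_i(z^*)$. Moreover,
\[
D^2:=\avg\|\nabla\phi_i(0)\|^2\le16\ell^2\Delta/n .
\]
\end{lemma}

We analyze the \emph{ideal state} $s^k:=s_M^k+\bar e^k$, which we write as $(\rho z^k,v^k,w^k)$. Define
\[
y^k:=Y(s^k),\qquad y_i^k:=x_i^k+g_i^k/\Lambda,\qquad G^k:=\bar g^k+my^k .
\]
Let $\hat G^k:=\bar h^k+\bar c^k+my^k$ in option U, and $\hat G^k:=G^k$ in option B. Let $\E_k$ denote expectation conditional on everything up to and including the local step of iteration $k$.

The next lemma shows that the ideal state follows an accelerated recursion, driven by exact gradients at the displaced points $y_i^k$.

\begin{lemma}\label{lem:ideal}
We have $x_i^k=\pi_i(y_i^k)$, $g_i^k=\nabla\phi_i(y_i^k)$, $\E_k\hat G^k=G^k$ and $s^{k+1}=P(s^k)-\eta\iota(\hat G^k)$. In components,
\begin{equation}\label{eq:ideal}
z^{k+1}=(1-\rho)z^k+\rho y^k-\frac\rho m\hat G^k,\qquad v^{k+1}=y^k-\eta\hat G^k,\qquad w^{k+1}=(1-q)w^k+qv^k .
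\end{equation}
\end{lemma}

For the analysis only, we average values and gradients in the same way as $w^k$ averages points. Starting from $W^0=\Phi(0)$ and $a_i^0=\nabla\phi_i(0)$, put
\[
W^{k+1}=(1-q)W^k+q\Phi(v^k),\qquad a_i^{k+1}=(1-q)a_i^k+q\nabla\phi_i(v^k).
\]
The Lyapunov function is
\[
\Psi^k:=\frac m2\|z^k-z^*\|^2+\Phi(v^k)+\Big(1+\frac\rho{2q}\Big)W^k .
\]
Let $\beta:=1-\rho/3$ and fix a horizon $K\ge0$. For a random sequence $(u_i^k)$ define the weighted norm
\[
\wn{u_i^k}^2:=\sum_{k=0}^K\beta^{-k}\avg\E\|u_i^k\|^2 .
\]
The same definition applies to sequences that do not depend on $i$. We use five such norms:
\[
\mathsf A:=\wn{g_i^k-\nabla\phi_i(v^k)},\quad \mathsf B:=\wn{g_i^k-a_i^k},\quad \mathsf G:=\wn{\hat G^k},\quad
\mathsf V:=\wn{\hat G^k-G^k},\quad \mathsf R:=\wn{y_i^k-y^k}.
\]
The descent inequality gains the first three and loses the last two.

\begin{lemma}[Descent]\label{lem:descent}
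We have $\Psi^0\le3\ell\Delta/n$, $\frac m2\|y^k-z^*\|^2\le\Psi^k$, and
\[
\beta^{-K}\E\Psi^{K+1}+\frac{\mathsf A^2}{4\ell}+\frac{q\mathsf B^2}{2\ell}+\frac\eta4\mathsf G^2\le\Psi^0+\eta\mathsf V^2+\ell\mathsf R^2 .
\]
\end{lemma}

The last two lemmas bound the losses by the gains.

\begin{lemma}[Variance]\label{lem:var}
$\mathsf V^2\le10\,(D^2+q\mathsf A^2+q\mathsf B^2)$.
\end{lemma}

\begin{lemma}[Displacement]\label{lem:disp}
$\displaystyle\ell\mathsf R^2\le\frac\eta{80}\mathsf G^2+\frac{\mathsf A^2+D^2}{100\,\ell}$.
\end{lemma}

\subsection{Main result}

Define
\begin{equation}\label{eq:T}
\cT:=\begin{cases}
\omega+\big(\frac1{\delta_M}+\frac\omega{\sqrt n}\big)\sqrt{\kl}&\text{in case (U)},\\[3pt]
\big(\frac1\delta+\frac1{\delta_M}\big)\sqrt{\kl}&\text{in case (B)}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:C} and \ref{ass:f} hold, $n\ge1$ and $0<\lambda\le\infty$. For all $k\ge0$, Algorithm~\ref{alg} with the corresponding uplink option satisfies
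\[
\E\|x^k-x^*\|^2\le40\,\kl\Big(1-\frac1{24\sqrt{\kl}}\Big)^k\Delta .
\]
For $0<\epsilon\le\frac12$, it therefore reaches $\E\|x^k-x^*\|^2\le\epsilon\Delta$ with
\[
O\big(\cT\log(\kl/\epsilon)\big)\ \text{rounds}\qquad\text{and}\qquad O\big(\sqrt\kappa\,\log(\kl/\epsilon)\big)\ \text{gradients per device}.
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:var} and \ref{lem:disp}, together with \eqref{eq:params}, give
\[
\eta\mathsf V^2+2\ell\mathsf R^2\le\Big(\frac{10}{256}+\frac1{50}\Big)\frac{\mathsf A^2}\ell+\frac{10}{64}\frac{q\mathsf B^2}\ell+\frac\eta{40}\mathsf G^2+\frac{3D^2}{16\ell}.
\]
Add $\ell\mathsf R^2$ to both sides of the last inequality of Lemma~\ref{lem:descent}. Its left side absorbs the terms in $\mathsf A,\mathsf B,\mathsf G$ above. By Lemma~\ref{lem:reduce}, for every $K\ge0$,
\[
\beta^{-K}\E\Psi^{K+1}+\ell\mathsf R^2\le\Psi^0+\frac{3D^2}{16\ell}\le\frac{6\ell\Delta}n .
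\]
Thus $\E\Psi^k\le6\beta^{k-1}\ell\Delta/n$ and $\sum_i\E\|y_i^k-y^k\|^2\le6\beta^k\Delta$ for all $k\ge0$. Since $\pi_i$ is nonexpansive, $\|x_i^k-x_i^*\|\le\|y^k-z^*\|+\|y_i^k-y^k\|$. Using $\ell/m\le\kl$ and $\beta\ge23/24$, we obtain
\[
\E\|x^k-x^*\|^2\le\frac{4n}m\E\Psi^k+12\beta^k\Delta\le\Big(\frac{24\kl}\beta+12\Big)\beta^k\Delta\le40\kl\beta^k\Delta .
\]

It suffices to take $k=\lceil24\sqrt{\kl}\log(40\kl/\epsilon)\rceil$. In each iteration the downlink takes $3\lceil6/\delta_M\rceil$ rounds. The uplink takes $\tau\le1+\omega/\sqrt{\kl}+2\omega/\sqrt n$ rounds in option U and $4\lceil6/\delta\rceil$ rounds in option B. Each device evaluates $2N+1\le3+20\sqrt{L/\Lambda}$ gradients per iteration. The gradient count follows from $\kl\le\kappa$ and $\kl L/\Lambda\le\kappa$.
\end{proof}

\begin{remark}[Comparison at $\lambda=\infty$]
Up to a constant, $\cT$ in case (U) never exceeds the BiCoLoR entry of Table~\ref{tab}. It does not exceed the 2Direction entry when $1/\delta_M\le1+\omega$. Outside this range the 2Direction entry can be smaller, because that method also uses uncompressed broadcasts. The improvement can be polynomial. For $\omega=n$, $1/\delta_M=\sqrt n$ and $\kappa\ge n$, we have $\cT=O(\sqrt{n\kappa})$, whereas both entries are at least $n^{3/4}\sqrt\kappa$. The bound for the alternative tuning in \cite[Theorem 5.4]{2Dir} is at least $n^{5/8}\sqrt\kappa$ here. These comparisons use one smoothness constant for the devices and their average.
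\end{remark}

\section{Optimal Rate and Communication}

For small $\epsilon$, the gradient count in Theorem~\ref{thm:upper} matches the lower bound on parallel gradient steps proved for span methods in \cite[Section 3.2]{HHHR}. We now show that the number of rounds is optimal in a much larger class.

An \emph{$(R,Q)$-algorithm} runs $R$ rounds, with a local phase before each round and after the last one. In a local phase, device $i$ makes at most $Q$ adaptive queries $u\mapsto(f_i(u),\nabla f_i(u))$. At the end it outputs $\hat x_i$. The nodes, meaning the devices and the master, know all parameters and the laws of the compressors, and they share a random seed. Queries, compressor inputs and outputs are arbitrary measurable functions of the seed and of what the node has seen.

\begin{theorem}[Optimal communication]\label{thm:lower}
Let $n\ge2$, $\kl>2$ and $\epsilon_0:=(5n)^{-8}\kl^{-1}$. Fix case (U) or (B) and any values of its compression parameters. There are compressors satisfying Assumption~\ref{ass:C} for which the following holds, for all $R$ and $Q$ and all sufficiently large $d$. If an $(R,Q)$-algorithm achieves $\E\|\hat x-x^*\|^2\le\epsilon\Delta$ on every instance satisfying Assumption~\ref{ass:f}, where $0<\epsilon<\epsilon_0$, then
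\[
R\ge\frac{\cT}{60}\log\frac{\epsilon_0}\epsilon .
\]
The same holds if $\cC_M$ is required to be $\omega_M$-unbiased, with $1+\omega_M$ in place of $1/\delta_M$.
\end{theorem}

For $\epsilon\le\epsilon_0^2$, the logarithms in both theorems are of order $\log(1/\epsilon)$. The dimension-independent round complexity is then $\Theta(\cT\log(1/\epsilon))$.

\begin{remark}
In case (U), the instance that forces the terms in $\omega$ compresses at only one device. Hence, when the devices have different variances $\omega_i$, the optimal complexity depends on them only through $\max_i\omega_i$.
\end{remark}

\begin{remark}[Scope]
Optimality refers to rounds, for the worst compressor of a given class. It is not a lower bound on bits, and a particular compressor may allow shortcuts. For example, a coordinate sparsifier can deliver a vector exactly in about $1/\delta_M$ rounds, which is cheaper than $\cC_M^\sharp$ by a constant factor. With freely tunable sparsifiers and $\lambda=\infty$, we claim no gain in total volume over ADIANA. In case (B), the lower bound $\sqrt{\kl}/\delta$ uses compressors that are correlated across devices.
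\end{remark}

\section{Conclusion and Future Direction}

We determined the round complexity of strongly convex personalized FL with bidirectional compression, for both unbiased and contractive compressors. Personalization replaces $\kappa$ by $\kl$, the costs of the two directions add, and compression does not increase the order of the local gradient work. Our results are theoretical, and we have not optimized the constants. Stochastic gradients, partial participation, nonconvex losses and the sharp complexity for $\kl\le2$ are not covered here.

\appendix
\section{Proofs of the Lemmas and the Lower Bound}

\paragraph{Overview.}
Section~\ref{app:tech} proves Lemmas \ref{lem:reduce} and \ref{lem:ideal}. Section~\ref{app:conv} proves Lemmas \ref{lem:descent}--\ref{lem:disp}, and Section~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\subsection{Technical results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
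The case $\lambda=\infty$ is immediate, so let $\lambda<\infty$. The function $\tilde f_i$ is convex and $(L-\mu)$-smooth. Its Moreau envelope $\phi_i$ is therefore convex and smooth with constant $\Lambda(L-\mu)/(\Lambda+L-\mu)\le\ell$. Consider
\[
\avg\Big[\tilde f_i(x_i)+\frac\Lambda2\|x_i-z\|^2\Big]+\frac m2\|z\|^2 .
\]
Its minimum over $x$ is $\Phi(z)$, attained at $x_i=\pi_i(z)$. Since $\Lambda m/(\Lambda+m)=\mu$, its minimum over $z$ is attained at $z=(\mu/m)\bar x$ and equals
\[
\avg\Big[\tilde f_i(x_i)+\frac\Lambda2\|x_i-\bar x\|^2\Big]+\frac\mu2\|\bar x\|^2=F(x).
\]
This proves the formulas for $z^*$ and $x_i^*$.

Let $g=\nabla\phi_i(0)$. By \eqref{eq:prox}, $g=\nabla\tilde f_i(-g/\Lambda)$. Monotonicity of $\nabla\tilde f_i$ gives $\ip{g-\nabla f_i(0)}{-g}\ge0$, so $\|g\|\le\|\nabla f_i(0)\|$. Also $\|g\|=\Lambda\|\pi_i(0)\|\le\Lambda(\|x_i^*\|+\|z^*\|)$, and $\|z^*\|^2\le\|\bar x^*\|^2\le\Delta/n$. Hence $D\le\min\{L,2\Lambda\}\sqrt{\Delta/n}\le4\ell\sqrt{\Delta/n}$.
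\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
For finite $\lambda$, the definition of $y_i^k$ says that $\nabla\tilde f_i(x_i^k)+\Lambda(x_i^k-y_i^k)=0$. Thus $x_i^k=\pi_i(y_i^k)$, and \eqref{eq:prox} gives $g_i^k=\nabla\phi_i(y_i^k)$. Both claims are trivial for $\lambda=\infty$.

In option U we have $s^k=s_M^k$ and $\E_kc_i^k=g_i^k-h_i^k$, which gives the remaining claims. In option B, linearity of $T$ gives
\[
s^{k+1}=T(s_M^k,\bar h^{k+1})+\bar p^k=T(s_M^k+\bar e^k,\bar g^k)=P(s^k)-\eta\iota(G^k).\qedhere
\]
\end{proof}

We will use three further facts. First, all iterates have finite second moments by induction, because the gradients are Lipschitz. So all weighted norms are finite. Second, $\wn{\cdot}$ satisfies the triangle inequality, and delaying a sequence by one step, with zero as its first entry, multiplies the norm by at most $\beta^{-1/2}\le5/4$. Third,
\begin{equation}\label{eq:ops}
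\|Y(s)\|\le\sqrt2\|s\|,\qquad \|P(s)\|\le2\|s\|,\qquad \|T(s,g)\|\le2\|s\|+\sqrt2\,\eta\|g\| .
\end{equation}
Indeed, the first coefficient of $Y$ is at most one, and the other two are nonnegative with sum at most one. The three blocks of $P(s)$ therefore have norms at most $\|s\|$, $\sqrt2\|s\|$ and $\|s\|$. The same is true of $T(s,0)=((1-\rho)\zeta,(1-\rho^2)Y(s),(1-q)w+qv)$.

\subsection{Main convergence results}\label{app:conv}

Throughout this subsection, $\alpha_i^k:=g_i^k-\nabla\phi_i(v^k)$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Lemma~\ref{lem:reduce} gives $\|z^*\|^2\le\Delta/n$ and $m\|z^*\|^2\le\mu\Delta/n\le\ell\Delta/n$. Since $1+\rho/(2q)\le3/2$ and $\Phi(0)\le\frac{\ell+m}2\|z^*\|^2$, we get
\[
\Psi^0\le\big(\tfrac74m+\tfrac54\ell\big)\|z^*\|^2\le3\ell\Delta/n .
\]
The triple $(w^k,W^k,a_i^k)$ is a convex combination of the triples $(v^j,\Phi(v^j),\nabla\phi_i(v^j))$, $j\le k$, with weights independent of $i$. In particular $\Phi(w^k)\le W^k$. By strong convexity, each $u\in\{z^k,v^k,w^k\}$ satisfies $\frac m2\|u-z^*\|^2\le\Psi^k$. So does $y^k$, which is a convex combination of these points:
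\begin{equation}\label{eq:coupling}
\rho(1-\rho)(z^k-y^k)+(1-\rho-q)(v^k-y^k)+q(w^k-y^k)=0 .
\end{equation}

Now fix $k$ and drop this superscript. Put
\begin{gather*}
\Gamma:=\avg\big[\phi_i(y_i)+\ip{g_i}{y-y_i}\big]+\frac m2\|y\|^2,\\
A_k:=\avg\|\alpha_i\|^2,\qquad B_k:=\avg\|g_i-a_i\|^2,\qquad R_k:=\avg\|y_i-y\|^2 .
\end{gather*}
Each $\phi_i$ is convex and $\ell$-smooth, and $g_i=\nabla\phi_i(y_i)$. Hence, for every $u$,
\begin{equation}\label{eq:model}
\frac1{2\ell}\avg\|\nabla\phi_i(u)-g_i\|^2\le\Phi(u)-\Gamma-\ip G{u-y}-\frac m2\|u-y\|^2\le\frac\ell2\avg\|u-y_i\|^2 .
\end{equation}
Apply the left inequality at $z^*$, at $v$, and at the points $v^j$. Average the last family with the weights that define $w$, and use Jensen's inequality. This gives
\begin{equation}\label{eq:three}
\begin{aligned}
\ip G{z^*-y}&\le-\Gamma-\tfrac m2\|y-z^*\|^2,\\
\ip G{v-y}&\le\Phi(v)-\Gamma-A_k/(2\ell),\\
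\ip G{w-y}&\le W-\Gamma-B_k/(2\ell).
\end{aligned}
\end{equation}
By \eqref{eq:ideal}, unbiasedness of $\hat G$ and convexity of the squared norm,
\begin{align*}
\frac m2\E_k\|z^{k+1}-z^*\|^2\le{}&(1-\rho)\frac m2\|z-z^*\|^2+\rho\frac m2\|y-z^*\|^2+\frac\eta2\E_k\|\hat G\|^2\\
&+\rho\ip G{z^*-y}-\rho(1-\rho)\ip G{z-y}.
\end{align*}
Rewrite the last term by \eqref{eq:coupling} and apply \eqref{eq:three}. The three weights $\rho$, $1-\rho-q$ and $q$ sum to one, and $1-\rho-q\ge\frac12$. Therefore
\begin{equation}\label{eq:z}
\begin{aligned}
\frac m2\E_k\|z^{k+1}-z^*\|^2\le{}&(1-\rho)\frac m2\|z-z^*\|^2+(1-\rho-q)\Phi(v)+qW-\Gamma\\
&-\frac{A_k}{4\ell}-\frac{qB_k}{2\ell}+\frac\eta2\E_k\|\hat G\|^2 .
\end{aligned}
\end{equation}
Next apply the right inequality of \eqref{eq:model} at $v^{k+1}=y-\eta\hat G$. We have $\|v^{k+1}-y_i\|^2\le2\eta^2\|\hat G\|^2+2\|y_i-y\|^2$ and $\eta(\ell+m/2)\le\frac14$, so
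\begin{equation}\label{eq:v}
\E_k\Phi(v^{k+1})\le\Gamma-\eta\|G\|^2+\frac\eta4\E_k\|\hat G\|^2+\ell R_k .
\end{equation}
Let $c=1+\rho/(2q)\le3/2$. Add \eqref{eq:z}, \eqref{eq:v} and $c$ times the recursion for $W$. The coefficient of $\Phi(v)$ becomes $1-\rho/2\le\beta$, and that of $W$ becomes $c-\rho/2\le\beta c$. Since $\|G\|^2=\E_k\|\hat G\|^2-\E_k\|\hat G-G\|^2$, we obtain
\[
\E_k\Psi^{k+1}\le\beta\Psi^k-\frac{A_k}{4\ell}-\frac{qB_k}{2\ell}-\frac\eta4\E_k\|\hat G\|^2+\eta\E_k\|\hat G-G\|^2+\ell R_k .
\]
Multiply by $\beta^{-k}$, take expectations and sum over $0\le k\le K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
In option B, $\mathsf V=0$. In option U, let $\xi_i^k:=c_i^k-(g_i^k-h_i^k)$. Conditionally on the past, these vectors are centered and independent, with
\[
\E_k\|\xi_i^k\|^2\le\frac\omega\tau\|g_i^k-h_i^k\|^2\le\frac1{8q}\|g_i^k-h_i^k\|^2 .
\]
As $\hat G^k-G^k=\bar\xi^k$ and $16q^2n\ge1$, it follows that
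\begin{equation}\label{eq:V}
\mathsf V^2\le\frac1{8qn}\wn{g_i^k-h_i^k}^2\le2q\wn{g_i^k-h_i^k}^2 .
\end{equation}
The difference $t_i^k:=h_i^k-a_i^k$ satisfies $t_i^0=-\nabla\phi_i(0)$ and $t_i^{k+1}=(1-q)t_i^k+q\alpha_i^k+q\xi_i^k$. Using $\|g_i^k-h_i^k\|^2\le2\|g_i^k-a_i^k\|^2+2\|t_i^k\|^2$, we get
\[
\E_k\|t_i^{k+1}\|^2\le\big(1-\tfrac34q\big)\|t_i^k\|^2+q\|\alpha_i^k\|^2+\tfrac q4\|g_i^k-a_i^k\|^2 .
\]
Take expectations, average over $i$, and sum over $k<K$ with weights $\beta^{-k}$:
\[
\beta\big(\wn{t_i^k}^2-D^2\big)\le\big(1-\tfrac34q\big)\wn{t_i^k}^2+q\mathsf A^2+\tfrac q4\mathsf B^2 .
\]
Since $1-q/3\le\beta\le1$, this yields $\wn{t_i^k}^2\le\frac{12}5(D^2/q+\mathsf A^2)+\frac35\mathsf B^2$. Thus
\[
\wn{g_i^k-h_i^k}^2\le2\mathsf B^2+2\wn{t_i^k}^2\le5(D^2/q+\mathsf A^2+\mathsf B^2),
\]
and \eqref{eq:V} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
Let $\mathsf J:=\wn{g_i^k-g_i^{k-1}}$. We bound the three sources of displacement by $\mathsf J$ and $\mathsf G$, and then bound $\mathsf J$.

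\emph{Local solver.} Let $\lambda<\infty$. The local objective is $(L+\lambda)$-smooth, and its gradient at $x_i^k$ is $\Lambda(y_i^k-\tilde y^k)$. By \eqref{eq:prox}, its minimizer lies at distance $\|g_i^{k-1}-\nabla\phi_i(\tilde y^k)\|/\Lambda$ from the starting point. From \eqref{eq:solver} and $\ell(L+\lambda)=L\Lambda$ we get
\[
\ell\|y_i^k-\tilde y^k\|\le\frac{4L}{\Lambda N^2}\|g_i^{k-1}-\nabla\phi_i(\tilde y^k)\|\le\frac1{25}\big(\|g_i^k-g_i^{k-1}\|+\ell\|y_i^k-\tilde y^k\|\big).
\]
Consequently,
\begin{equation}\label{eq:loc}
\ell\wn{y_i^k-\tilde y^k}\le\mathsf J/24 .
\end{equation}
For $\lambda=\infty$ the left side is zero.

\emph{Uplink.} In option B, let $t_i^k:=g_i^k-h_i^{k+1}$, so that $t_i^{-1}=0$. This vector is the error made by $\cC_i^\sharp$ on the input $g_i^k-h_i^k=t_i^{k-1}+g_i^k-g_i^{k-1}$. By \eqref{eq:sharp}, $20\wn{t_i^k}\le2\wn{t_i^k}+\mathsf J$. Likewise, $e_i^{k+1}$ is the error made on the input $T(e_i^k,t_i^k)$. By \eqref{eq:sharp} and \eqref{eq:ops}, $20\wn{e_i^k}\le3\wn{e_i^k}+2\eta\wn{t_i^k}$. Hence
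\begin{equation}\label{eq:up}
\wn{\bar e^k}\le\wn{e_i^k}\le\eta\mathsf J/153 .
\end{equation}
This also holds in option U, where $e_i^k=0$.

\emph{Downlink.} Let $o^k:=s_M^k-s_D^k$, so that $o^0=0$. By Lemma~\ref{lem:ideal}, $o^{k+1}$ is the error made by $\cC_M^\sharp$ on the input
\[
s_M^{k+1}-P(s_D^k)=P(o^k)-\eta\iota(\hat G^k)+P(\bar e^k)-\bar e^{k+1}.
\]
Therefore $20\wn{o^k}\le3\wn{o^k}+2\eta\mathsf G+4\wn{\bar e^k}$. Since $y^k-\tilde y^k=Y(o^k+\bar e^k)$, we conclude that
\begin{equation}\label{eq:down}
\wn{y^k-\tilde y^k}\le\sqrt2\Big(\frac2{17}\eta\mathsf G+\frac{21}{17}\wn{\bar e^k}\Big)\le\frac\eta4\mathsf G+2\wn{\bar e^k}.
\end{equation}

\emph{Combining the bounds.} Inequalities \eqref{eq:loc}--\eqref{eq:down} and $\eta\ell\le1/64$ give
\begin{equation}\label{eq:RJ}
\ell\mathsf R\le\frac{\mathsf J}{20}+\frac{\ell\eta}4\mathsf G .
\end{equation}
For $k\ge1$ we have $v^k=y^{k-1}-\eta\hat G^{k-1}$, and so
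\[
\|g_i^k-g_i^{k-1}\|\le\|\alpha_i^k\|+\ell\|v^k-y_i^{k-1}\|\le\|\alpha_i^k\|+\ell\eta\|\hat G^{k-1}\|+\ell\|y_i^{k-1}-y^{k-1}\| .
\]
For $k=0$ we have $\|g_i^0-g_i^{-1}\|\le\|\alpha_i^0\|+\|\nabla\phi_i(0)\|$. Thus $\mathsf J\le\mathsf A+D+2\ell\eta\mathsf G+2\ell\mathsf R$. Substituting this into \eqref{eq:RJ} and rearranging gives $\ell\mathsf R\le\frac12\ell\eta\mathsf G+(\mathsf A+D)/18$. Squaring, we find
\[
\ell\mathsf R^2\le\frac34\ell\eta^2\mathsf G^2+\frac{\mathsf A^2+D^2}{108\,\ell}.
\]
The claim follows from $\eta\ell\le1/64$.
\end{proof}

\subsection{Optimal rate and communication}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the losses.}
By continuity, choose $\mu<\mu'<L'<L$ so that the value $\kappa'$ of $\kl$ computed from $(\mu',L')$ satisfies $\max\{2,\kl/2\}\le\kappa'\le\kl$. Let $\Lambda'$ and $m'$ be the corresponding values of $\Lambda$ and $m$, and put $\gamma:=L'-\mu'$. Direct calculation gives
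\begin{equation}\label{eq:harm}
(1/\gamma+1/\Lambda')^{-1}=m'(\kappa'-1),\qquad\text{so}\qquad m'\le\min\{L,\Lambda'\}.
\end{equation}
Let $H:=2R+4$, and let $u_1,\dots,u_H$ be a uniformly random orthonormal system in $\R^d$. For $1\le j<H$ put $b_j:=(u_j-u_{j+1})/\sqrt2$, and call $j$ a \emph{link}. Take disjoint sets $I_1,I_2$ of $\nu$ devices each, where $1\le\nu\le n/2$ is chosen in Step 3. Devices in $I_1$ own the odd links, devices in $I_2$ own the even links, and the others own none. For $0\le c<1$ define
\[
f_i^c(x):=\frac{\mu'}2\|x\|^2+\frac\gamma2\sum_{j\text{ owned by }i}\big(|\ip{b_j}x|-c\|x\|\big)_+^2-\mathbf 1_{\{i\notin I_1\}}\ip{u_1}x .
\]
For a unit vector $b$, the function $\frac12(|\ip bx|-c\|x\|)_+^2$ has a Lipschitz gradient. Its value and gradient vanish where $|\ip bx|\le c\|x\|$. Elsewhere, with $e=x/\|x\|$, its Hessian is
\[
(\pm b-ce)(\pm b-ce)^\top-c\,(|\ip be|-c)(I-ee^\top),
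\]
which is within $4c$ of $bb^\top$ in operator norm. The vectors $b_j$ owned by one device are orthonormal. So the Hessian of $f_i^c$ has its spectrum in $[\mu'-4c\gamma H,\ L'+4c\gamma H]$ almost everywhere, and Assumption~\ref{ass:f} holds for small $c$.

\emph{Step 2: the solution.}
First let $c=0$. Apply Lemma~\ref{lem:reduce} with the constants $\mu',L'$, and write $z_j=\ip{u_j}z$. By \eqref{eq:harm}, and because $u_1\perp b_j$ for even $j$, up to an additive constant
\[
\Phi(z)=\frac{m'}2\Big[\|z\|^2+\theta\sum_{j<H}(z_j-z_{j+1})^2\Big]-\Big(1-\frac\nu n\Big)z_1,\qquad \theta:=\frac{\nu(\kappa'-1)}{2n}.
\]
Let $r\in(0,1)$ solve $\theta(1-r)^2=r$. The minimizer lies in the span of the $u_j$. The optimality conditions for $2\le j\le H$ give $z_j^*=C(r^j+r^{2H+1-j})$ for some $C$. Summing all $H$ conditions gives
\[
C\sum_{j=1}^{2H}r^j=\sum_{j=1}^Hz_j^*=\frac{1-\nu/n}{m'}\in\Big[\frac1{2m'},\frac1{m'}\Big].
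\]
Hence the $z_j^*$ are positive and decreasing, $\|z^*\|\le1/m'$, and $z_j^*\ge(1-r)r^{j-1}/(2m')$.

The map $\pi_i$ moves each pair $(z_j,z_{j+1})$ belonging to an owned link towards its mean. It also adds $u_1/\Lambda'$ if $i\notin I_1$. So $\ip{x_i^*}{u_j}\ge z_{j+1}^*\ge(1-r)r^j/(2m')$ for $j<H$, and $\|x_i^*\|\le2/m'$. As $\|\nabla f_i^c(0)\|\le1$ for every $c$, we get $\Delta\le5n/m'^2$.

Now let $F^c$ be the objective \eqref{eq:problem} for the losses $f_i^c$, with minimizer $x^*(c)$. We have $0\le F^0(x)-F^c(x)\le c\gamma H\|x\|^2/n$. Strong convexity of $F^0$ then gives
\[
\tfrac{\mu'}2\|x^*(c)-x^*(0)\|^2\le c\gamma H\|x^*(c)\|^2 .
\]
Thus $x^*(c)\to x^*(0)$ as $c\to0$, uniformly in $d$ and in the $u_j$. Fix $c>0$, independent of $d$, so small that Assumption~\ref{ass:f} holds and
\begin{equation}\label{eq:sol}
\ip{x_i^*}{u_j}\ge\frac{(1-r)r^j}{4m'}\quad(j<H),\qquad \Delta\le\frac{6n}{m'^2}.
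\end{equation}

\emph{Step 3: the compressors.}
An erasure compressor returns its input with probability $p$ and zero otherwise. It is $p$-contractive, and after division by $p$ it is $(1/p-1)$-unbiased. We use three configurations, in which every compressor not mentioned is the identity.
\begin{itemize}
\item[(a)] The master erases with $p=\delta_M$, and $\nu=\lfloor n/2\rfloor$. If the downlink must be unbiased, we use the rescaled version with $p=1/(1+\omega_M)$.
\item[(b)] In case (B), all devices erase simultaneously with $p=\delta$, and $\nu=\lfloor n/2\rfloor$.
\item[(c)] In case (U), $\nu=1$, and the device in $I_1$ uses the rescaled version with $p=1/(1+\omega)$.
\end{itemize}
Let $S\sim\mathrm{Bin}(R,p)$ count the rounds without an erasure.

Give every node a \emph{level}, initially $1$. When a message is not erased, the level of its receiver becomes the larger of the sender's and the receiver's levels. At the start of a local phase, a device of level $t$ that owns link $t$ moves to level $t+1$. No device owns two consecutive links, so during a local phase a device of level $t$ does not own link $t$. The levels depend only on the erasure pattern.

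All levels stay at most $2S+2$. In (a), the largest level is $2$ after the first local phase, and it increases only after a successful broadcast, by at most one. In (b), no device is ever more than one level above the master, so the master's level is at most $S+1$. In (c), only the device in $I_1$ owns odd links, and it owns no even link. By induction, after $j$ of its messages have arrived, its level is at most $2j+2$ and all other levels are at most $2j+1$.

\emph{Step 4: what a node can learn.}
Condition on the seed and the erasure pattern, which are independent of the $u_j$. Consider a modified run in which the queries of a device of level $t$ are answered with all links $j>t$ deleted from its loss. These answers depend only on the query and on $u_1,\dots,u_t$. By induction, everything seen by a node of level $t$ in the modified run is a function of $u_1,\dots,u_t$.

Let $x$ be a query made at level $t$ in the modified run, and let $j>t$. Given $u_1,\dots,u_t$, the vector $b_j$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality gives
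\[
\Pr\big(|\ip{b_j}x|>c\|x\|\big)\le\frac1{c^2(d-H)} .
\]
There are at most $n(R+1)QH$ pairs of a query and a link. Take $d\ge H+4n(R+1)QH/c^2$. With probability at least $3/4$, every deleted link then has zero value and gradient at the corresponding query. On this event the true and modified runs coincide.

The modified output $\hat x_1$ is a function of $u_1,\dots,u_{2S+2}$. By symmetry, $\ip{\hat x_1}{u_{2S+3}}\le0$ with probability at least $1/2$. The true output therefore satisfies this inequality with probability at least $1/4$. Apply \eqref{eq:sol} with $j=2S+3<H$ and remove the conditioning. The assumed guarantee, averaged over the $u_j$, implies
\[
\frac{6n\epsilon}{m'^2}\ge\E\|\hat x-x^*\|^2\ge\frac{(1-r)^2r^6}{64m'^2}\,\E r^{4S},
\qquad\text{so}\qquad \epsilon\ge\frac{r^7}{384\,n\theta}\,\E r^{4S}.
\]
We have $1/(2n)\le\theta\le\kl/4$ and $1/r\le2+1/\theta\le3n$. Since $96\cdot3^7<5^8$, it follows that
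\begin{equation}\label{eq:final}
\epsilon\ge\epsilon_0\,\E r^{4S}.
\end{equation}

\emph{Step 5: counting rounds.}
We have $\log(1/r)\le r^{-1/2}-r^{1/2}=\theta^{-1/2}$. Jensen's inequality gives $\E r^{4S}\ge\exp(-4pR/\sqrt\theta)$. Together with \eqref{eq:final} and $\theta\ge\nu\kl/(8n)$, this yields
\[
R\ge\frac1{4p}\sqrt{\frac{\nu\kl}{8n}}\,\log\frac{\epsilon_0}\epsilon .
\]
Since $\lfloor n/2\rfloor\ge n/3$, the factor in front of the logarithm is at least
\[
\frac{\sqrt{\kl}}{20\,\delta_M}\ \text{ in (a)},\qquad \frac{\sqrt{\kl}}{20\,\delta}\ \text{ in (b)},\qquad \frac\omega{12}\sqrt{\frac{\kl}n}\ \text{ in (c)}.
\]
In (c) with $\omega>0$, we also have $\E r^{4S}\ge\Pr(S=0)=(1+1/\omega)^{-R}\ge e^{-R/\omega}$, so $R\ge\omega\log(\epsilon_0/\epsilon)$. Finally, $\cT$ in \eqref{eq:T} is a sum of at most three terms. Choosing the configuration that corresponds to the largest of them proves the theorem.
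\end{proof}

\end{document}
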